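# A SHORT PROOF OF THE RATES OF CONVERGENCE IN THE HAUSDORFF METRIC FOR COMPACTLY SUPPORTED STATIONARY SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louhichi obtained rates for the mean Hausdorff distance between a stationary sample and its compact support under the $(a,b)$-standard assumption. Her two main theorems treat sequences with a positive minimal index and $\beta$-mixing sequences satisfying a local dependence condition. We derive both from one elementary inequality, which bounds the Hausdorff distance in terms of the mass left uncovered at a single radius. The proof needs no covering numbers, no coupling and no integration of tail probabilities. It also shows that strong mixing can replace $\beta$-mixing. A separate short argument improves the $\beta$-mixing rates when $b>1$.

**Keywords:** Hausdorff metric, stationary sequence, minimal index, strong mixing, $\beta$-mixing, missing mass.

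**2020 Mathematics Subject Classification:** Primary 60G10. Secondary 60D05, 62G05.

**Contents.** 1. Introduction. 2. Rates under a minimal index $\theta^*$. 3. Rates for mixing random sequences. 4. An explicit example. 5. Proofs.

## 1. Introduction

The Hausdorff metric measures how well a cloud of points fills the set from which it is drawn. For a nonempty finite subset $A$ of a compact set $\mathbb M\subset\mathbb R^d$, it is the radius of the largest hole:
$$d_H(A,\mathbb M)=\max_{x\in\mathbb M}\operatorname{dist}(x,A),\qquad \operatorname{dist}(x,A)=\min_{y\in A}\|x-y\|.$$
Bounds on this quantity are basic tools in set estimation [4] and in topological data analysis [3].

Throughout, $(X_i)$ is a stationary sequence in $\mathbb R^d$ whose marginal law $\mu$ has compact support $\mathbb M$. We put $\mathbb X_n=\{X_1,\dots,X_n\}$ and write $B(x,r)$ for the closed ball.

**Definition 1.1.** *Let $a,b>0$. The law $\mu$ is $(a,b)$-standard if, for some $\epsilon_0>0$,*
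$$\mu(B(x,t))\ge at^b\qquad\text{for all }x\in\mathbb M,\ 0<t\le\epsilon_0. \tag{1}$$

Set
$$\rho_n=\Big(\frac{\ln n}{n}\Big)^{1/b},\qquad s=\min(1,1/b).$$
For i.i.d. variables, (1) gives $\mathbb E\,d_H(\mathbb X_n,\mathbb M)=O(\rho_n)$, and this order cannot be improved in general [3, 11]. Support estimation from dependent data is studied by Aaron, Doukhan and Reboul [1] and by Kallel and Louhichi [6]. Louhichi [8, Theorems 2.2 and 3.4] showed that the rate $\rho_n$ survives under a positive minimal index, and also under sufficiently fast $\beta$-mixing combined with a local dependence condition. For slower mixing she obtained slower polynomial rates.

The proofs in [8] start from a tail bound of [6], which rests on covering and packing numbers. In the mixing case, they go on to apply Berbee's coupling, estimate the tail in two ranges of radii, and integrate it, treating $b<1$, $b=1$ and $b>1$ separately [8, Subsections 5.6–5.9]. We start instead from the following inequality.

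**Proposition 1.2.** *Assume (1). Let $\mathbb Y=\{Y_1,\dots,Y_m\}$, where the $Y_i$ are $\mathbb M$-valued random variables with any joint law. Then, for every $r>0$,*
$$\mathbb E\,d_H(\mathbb Y,\mathbb M)\le 2r+C_0\Big(\sup_{x\in\mathbb M}\mathbb P\big(\mathbb Y\cap B(x,r)=\emptyset\big)\Big)^{s},$$
*where $C_0=a^{-1/b}\max(2,\operatorname{diam}(\mathbb M)/\epsilon_0)$.*

The reason is that a hole of radius $D>2r$ leaves a mass of order at least $D^b$ uncovered by the balls $B(Y_i,r)$. The uncovered mass at one radius therefore controls the holes of all larger sizes, and its mean is given by Fubini's theorem. For each theorem it then remains to bound the probability of missing one ball, of radius $O(\rho_n)$.

Several ingredients have a history. The uncovered mass is the vacancy of coverage theory [5], or the metric missing mass of Berend and Kontorovich [2, Section 4]. Computing its mean by Fubini's theorem goes back to Robbins [12]. Reznikov and Saff [11, Subsection 5.2] already work at a single radius in the i.i.d. case, using a net, and their argument adapts directly to a minimal index. Its union bound costs a factor $r^{-b}$, however. The absence of this factor from Proposition 1.2 is what lets us accommodate a polynomially small mixing error. Our estimate for one ball uses the same Bonferroni step as [8, Lemma 5.1], together with the classical separation of blocks from extreme value theory [7, 9]. The contribution of this note is the reduction through Proposition 1.2 and the shorter proofs and stronger statements that follow from it.

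Sections 2 and 3 contain the statements, and Section 4 an example. The proofs, in Section 5, use no result from the references. Below, $[\cdot]$ is the integer part, and $cst$ and the constants in $O(\cdot)$ depend neither on $n$ nor on the point $x\in\mathbb M$.

## 2. Rates under a minimal index $\theta^*$

**Definition 2.1** ([8]). *The sequence $(X_i)$ has minimal index $\theta^*\in\,]0,1]$ with marginal lower bound $\kappa_\epsilon\in\,]0,1[$ if there are $c,\epsilon_1,n_0>0$ such that*
$$\sup_{x\in\mathbb M}\mathbb P\big(\mathbb X_n\cap B(x,\epsilon)=\emptyset\big)\le c(1-\kappa_\epsilon)^{n\theta^*}\qquad\text{for all } n\ge n_0,\ 0<\epsilon\le\epsilon_1. \tag{2}$$

**Theorem 2.2** ([8, Theorem 2.2]). *If (1) holds and (2) holds with $\kappa_\epsilon=a\epsilon^b$, then $\mathbb E\,d_H(\mathbb X_n,\mathbb M)=O(\rho_n)$.*

## 3. Rates for mixing random sequences

Let $\mathcal F_l=\sigma(X_1,\dots,X_l)$ and $\mathcal G_l=\sigma(X_i,\ i\ge l)$. The strong mixing and $\beta$-mixing coefficients are, respectively,
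$$\delta_p=\sup_{l\ge1}\ \sup_{F\in\mathcal F_l,\,G\in\mathcal G_{l+p}}|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|,$$
$$\beta_p=\sup_{l\ge1}\ \mathbb E\sup_{G\in\mathcal G_{l+p}}|\mathbb P(G\mid\mathcal F_l)-\mathbb P(G)|.$$
We write $\delta_p$ because $\alpha$ is reserved for an exponent, as in [8]. The identity $\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)=\mathbb E\big(\mathbf 1_F(\mathbb P(G\mid\mathcal F_l)-\mathbb P(G))\big)$ shows that $\delta_p\le\beta_p$.

Local dependence is measured by the coefficient of [8],
$$\Lambda(n,p,\epsilon)=n\sup_{x\in\mathbb M}\sum_{j=2}^p\mathbb P\big(X_1\in B(x,\epsilon),\ X_j\in B(x,\epsilon)\big).$$

**Theorem 3.1.** *Assume (1) and put $a'=a/4^b$. Let $\epsilon_n>0$, and let $p_n$ be integers with $1\le p_n\le n/4$ for large $n$. Suppose that*
$$\epsilon_n^{-b}\exp(-a'n\epsilon_n^b/4)=O(\rho_n) \tag{3}$$
*and*
$$\limsup_{n\to\infty}\Lambda(n,p_n,\epsilon_n)<\infty. \tag{4}$$
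*Then*
$$\mathbb E\,d_H(\mathbb X_n,\mathbb M)=O\Big(\rho_n+\Big(\frac{n\,\delta_{p_n}}{p_n}\Big)^{s}\Big).$$

The three items of the next corollary are the conclusions of [8, Theorem 3.4].

**Corollary 3.2.** *Assume (1), (3) and (4) with $p_n=[n^\alpha/4]$, where $\alpha\in\,]0,1]$. Suppose that, for some $\gamma>0$, $\beta_n=O(n^{-\gamma})$, or merely $\delta_n=O(n^{-\gamma})$. Put $\eta=\alpha(1+\gamma)-1$. Then*
$$\mathbb E\,d_H(\mathbb X_n,\mathbb M)=O(\rho_n+n^{-s\eta}). \tag{5}$$
*In particular, $\mathbb E\,d_H(\mathbb X_n,\mathbb M)$ is*

1. *$O(\rho_n)$, if $\gamma\ge\max(1,1/b)$, $b\ne1$ and $\frac{s+1/b}{s(1+\gamma)}\le\alpha\le1$;*
2. *$O(n^{-\alpha s\gamma+(1-\alpha)s})$, if $\gamma<\max(1,1/b)$, $b\neq1$ and $\frac1{1+\gamma}<\alpha\le1$;*
3. *$O\big(n^{-\min(-1+\alpha+\alpha\gamma,\,1)}\ln n\big)$, if $b=1$ and $\frac1{1+\gamma}<\alpha\le1$.*

By (5), the logarithm in the third item can be dropped when $\eta<1$. If one uses the coefficients $\beta_p$, the exponent $s$ can also be replaced by $1$. This complement is not needed for the results above.

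**Proposition 3.3.** *Under the hypotheses of Theorem 3.1,*
$$\mathbb E\,d_H(\mathbb X_n,\mathbb M)=O\Big(\rho_n+\frac{n\,\beta_{p_n}}{p_n}\Big).$$
*For $p_n=[n^\alpha/4]$ and $\beta_n=O(n^{-\gamma})$, this is $O(\rho_n+n^{-\eta})$.*

## 4. An explicit example

Let $\mathbb M=[0,1]^d$. Suppose that $\mu$ has a density bounded away from zero on $\mathbb M$, and that the pairs $(X_1,X_j)$, $j\ge2$, have uniformly bounded densities. Then (1) holds with $b=d$, and $\Lambda(n,p,\epsilon)\le cst\,np\,\epsilon^{2d}$.

For $0<\alpha<1$, take $p_n=[n^\alpha/4]$ and $\epsilon_n^d=n^{-(1+\alpha)/2}$, as in [8, Subsection 5.11]. Then (4) holds. So does (3), since its left side decays faster than any power of $n$.

As $\alpha\to1$ we have $\eta\to\gamma$. Hence the rate $(\ln n/n)^{1/d}$ holds in each of the following cases:

- $\delta_n=O(n^{-\gamma})$ with $\gamma>1$, by (5);
- $\beta_n=O(n^{-\gamma})$ with $\gamma>1/d$, by Proposition 3.3.

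For comparison, [8, Corollary 3.6] gives this rate when $\beta_n=O(n^{-\gamma})$ with $\gamma>1$.

## 5. Proofs

### 5.1. Proof of Proposition 1.2

Put $L=\max(2,\operatorname{diam}(\mathbb M)/\epsilon_0)$ and
$$D=d_H(\mathbb Y,\mathbb M),\qquad V=\mu\{y:\operatorname{dist}(y,\mathbb Y)>r\}.$$
Suppose that $D>2r$, and take $x\in\mathbb M$ with $\operatorname{dist}(x,\mathbb Y)=D$. Every $y\in B(x,D/L)$ satisfies $\operatorname{dist}(y,\mathbb Y)\ge D/2>r$. Since $D/L\le\epsilon_0$, (1) gives $V\ge a(D/L)^b$, that is, $D\le C_0V^{1/b}$.

As $V\le1$ and $s\le1/b$, it follows that, whether or not $D>2r$,
$$D\le 2r+C_0V^{s}.$$
Since $s\le1$, Jensen's inequality and Fubini's theorem give
$$\mathbb E(V^s)\le(\mathbb EV)^s=\Big(\int_{\mathbb M}\mathbb P\big(\mathbb Y\cap B(y,r)=\emptyset\big)\,\mu(dy)\Big)^s.$$
Bounding the integrand by its supremum finishes the proof. $\square$

### 5.2. Proof of Theorem 2.2

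Take $r=K\rho_n$, where $a\theta^*K^b=1/(bs)$. For large $n$, (2) gives
$$\sup_{x\in\mathbb M}\mathbb P\big(\mathbb X_n\cap B(x,r)=\emptyset\big)\le c\,e^{-a\theta^*nr^b}=c\,n^{-1/(bs)}.$$
By Proposition 1.2, $\mathbb E\,d_H(\mathbb X_n,\mathbb M)\le2K\rho_n+C_0c^sn^{-1/b}=O(\rho_n)$. $\square$

### 5.3. Proof of Theorem 3.1

Write $p=p_n$, $\Lambda=\Lambda(n,p,\epsilon_n)$ and $k=[n/(2p)]$, so that $n/4\le kp\le n/2$.

**Choice of the radius.** Let $r=\min(\epsilon_n,K\rho_n)$, where $aK^b/4=1+1/b$. Take $n\ge3$ large enough that $r\le\epsilon_0$. Then
$$e^{-anr^b/4}=O(\rho_n^{b+1}). \tag{6}$$
Indeed, if $r=K\rho_n$, the left side equals $n^{-1-1/b}\le\rho_n^{b+1}$. Otherwise $r=\epsilon_n<K\rho_n$, and since $a\ge a'$, (3) bounds the left side by $cst\,\epsilon_n^b\rho_n\le cst\,\rho_n^{b+1}$.

**Probability of missing one ball.** Fix $x\in\mathbb M$ and let $A_i=\{X_i\in B(x,r)\}$. Let $u_m$ be the probability that none of $A_1,\dots,A_m$ occurs, with $u_0=1$. Bonferroni's inequality, stationarity, (1) and $r\le\epsilon_n$ give
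$$u_p\le1-\sum_{i=1}^p\mathbb P(A_i)+\sum_{1\le i<j\le p}\mathbb P(A_i\cap A_j)\le1-par^b+\frac{p\Lambda}{n}.$$
Using $1+t\le e^t$, and then (4) and (6), we get
$$u_p^k\le e^{\Lambda/2}\,e^{-anr^b/4}=O(\rho_n^{b+1}). \tag{7}$$

If the ball is missed up to time $m+2p$, then it is missed at times $1,\dots,m$ and at times $m+p+1,\dots,m+2p$. By stationarity and the definition of $\delta_p$,
$$u_{m+2p}\le u_mu_p+\delta_p\qquad(m\ge0).$$
Iterating $k$ times, we obtain, uniformly in $x$,
$$u_n\le u_{2kp}\le u_p^k+k\delta_p\le cst\,\rho_n^{b+1}+\frac{n\delta_p}{p}.$$

**Conclusion.** Proposition 1.2 now yields
$$\mathbb E\,d_H(\mathbb X_n,\mathbb M)\le2K\rho_n+cst\,\rho_n^{(b+1)s}+C_0\Big(\frac{n\delta_p}{p}\Big)^s.$$
The middle term is $O(\rho_n)$ because $(b+1)s\ge1$. $\square$

### 5.4. Proof of Corollary 3.2

Here $n\delta_{p_n}/p_n=O(n^{1-\alpha-\alpha\gamma})=O(n^{-\eta})$, so Theorem 3.1 gives (5). It remains to compare its two terms.

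1. The lower bound on $\alpha$ says that $s\eta\ge1/b$. Hence $n^{-s\eta}=O(\rho_n)$.
2. We have $s\eta\le s\gamma<s\max(1,1/b)=1/b$. Hence $\rho_n=O(n^{-s\eta})$, and $-s\eta=-\alpha s\gamma+(1-\alpha)s$.
3. We have $s=1$, and both $(\ln n)/n$ and $n^{-\eta}$ are $O(n^{-\min(\eta,1)}\ln n)$. $\square$

Both main theorems of [8] are now proved.

### 5.5. Proof of Proposition 3.3

We use the classical comparison with independent blocks (see [13, 14]) and include its proof. Keep the notation of Subsection 5.3. For $1\le j\le k$, let
$$Z_j=(X_{2(j-1)p+1},\dots,X_{(2j-1)p}).$$
Let $\nu$ be the common law of these blocks and $P_j$ the law of $(Z_1,\dots,Z_j)$. Write $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

For $j\ge2$, the vector $W=(Z_1,\dots,Z_{j-1})$ is $\mathcal F_{(2j-3)p}$-measurable. Let $\tilde\nu$ be the conditional law of $Z_j$ given this $\sigma$-field. For a Borel set $E$ with sections $E_w=\{z:(w,z)\in E\}$,
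$$|P_j(E)-(P_{j-1}\otimes\nu)(E)|=\big|\mathbb E\big(\tilde\nu(E_W)-\nu(E_W)\big)\big|\le\mathbb E\,d_{TV}(\tilde\nu,\nu)\le\beta_p.$$
Taking a product with $\nu$ does not increase $d_{TV}$, so the triangle inequality gives $d_{TV}(P_k,\nu^{\otimes k})\le k\beta_p$.

The Hausdorff distance from the points of $Z_1,\dots,Z_k$ to $\mathbb M$ is at least $d_H(\mathbb X_n,\mathbb M)$. It is a function of the blocks with values in $[0,\operatorname{diam}(\mathbb M)]$. If $\mathbb Y$ is the set of points of $k$ independent blocks of law $\nu$, it follows that
$$\mathbb E\,d_H(\mathbb X_n,\mathbb M)\le\mathbb E\,d_H(\mathbb Y,\mathbb M)+\operatorname{diam}(\mathbb M)\,k\beta_p.$$
By independence and (7), $\mathbb P(\mathbb Y\cap B(x,r)=\emptyset)=u_p^k=O(\rho_n^{b+1})$, uniformly in $x$. Proposition 1.2 then gives $\mathbb E\,d_H(\mathbb Y,\mathbb M)=O(\rho_n)$. Since $k\le n/p$, the result follows. $\square$

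## References

[1] C. Aaron, P. Doukhan, L. Reboul, *Set estimation under dependence*, preprint hal-04375650, (2024).

[2] D. Berend, A. Kontorovich, *The missing mass problem*, arXiv:1111.2328, (2011).

[3] F. Chazal, M. Glisse, C. Labruère, B. Michel, *Convergence rates for persistence diagram estimation in topological data analysis*, J. Mach. Learn. Res. 16, 3603–3635, (2015).

[4] A. Cuevas, A. Rodríguez-Casal, *On boundary estimation*, Adv. Appl. Probab. 36, 340–354, (2004).

[5] P. Hall, *Introduction to the Theory of Coverage Processes*, Wiley, New York, (1988).

[6] S. Kallel, S. Louhichi, *Topological reconstruction of compact supports of dependent stationary random variables*, Adv. Appl. Probab., (2024); arXiv:2307.11674.

[7] M. R. Leadbetter, G. Lindgren, H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, New York, (1983).

[8] S. Louhichi, *Sharp rates of convergence in the Hausdorff metric for compactly supported stationary Markov chains or stationary $\beta$-mixing sequences*, preprint hal-04720317v1, (2024). Journal version: *Sharp rates of convergence in the Hausdorff metric for some compactly supported stationary sequences*, J. Appl. Probab., (2025). Statement and section numbers refer to the preprint.

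[9] R. M. Loynes, *Extreme values in uniformly mixing stationary stochastic processes*, Ann. Math. Statist. 36, 993–999, (1965).

[10] M. Rosenblatt, *A central limit theorem and a strong mixing condition*, Proc. Natl. Acad. Sci. USA 42, 43–47, (1956). (Origin of the coefficients $\delta_p$.)

[11] A. Reznikov, E. B. Saff, *The covering radius of randomly distributed points on a manifold*, arXiv:1504.03029, (2015).

[12] H. E. Robbins, *On the measure of a random set*, Ann. Math. Statist. 15, 70–74, (1944).

[13] V. A. Volkonskii, Yu. A. Rozanov, *Some limit theorems for random functions I*, Theory Probab. Appl. 4, 178–197, (1959).

[14] B. Yu, *Rates of convergence for empirical processes of stationary mixing sequences*, Ann. Probab. 22, 94–116, (1994).
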